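\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,mathtools,amsthm}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\PH}{PH}
\DeclareMathOperator{\CP}{CP}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title{Local Minimisers of the Clique-Promoting Score\\ by Edge Ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Persistent homology supplies continuous penalties for learning structured
graphs, but the definition of a penalty does not reveal which graphs it
favours. De Jong van Lier, Kaji, and Kim determined the local minimisers of
their clique-promoting score, using its representation as a maximum over
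spanning trees. We give a simpler proof of the full theorem, including its
growth estimate. The main observation is that an ordering which sorts a small
perturbation of a binary graph also sorts the graph itself, and that the
perturbation is largest at the last present edge or the first absent one. One
exact identity then decides local minimality in both directions, with no
optimisation over spanning trees. It also gives a slightly smaller quadratic
constant in the estimate.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Regularisation lets a learning method prefer some structures to others. For
weighted graphs, natural preferences concern connected components and cycles,
and persistent homology measures both by their lifetimes under thresholding
\cite{edelsbrunner2010computational}. Penalties built from these lifetimes are
usually non-convex and are minimised by local methods
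\cite{carriere2021optimizing}. To interpret such a penalty, one therefore needs
to know its local minimisers.

De Jong van Lier, Kaji, and Kim settled this question for the graph score in
Top-NMF, their topologically regularised non-negative matrix factorisation
\cite[Theorem~5.4]{topnmf}. The local minimisers are the single edges and the
disjoint unions of cliques on at least three vertices, with unit weights and
with isolated vertices allowed. Near each of them the score grows linearly.

The difficulty comes from ties. At a binary graph every weight is zero or one,
and a small perturbation can break these ties in many ways, each with its own
quadratic formula for the score. The proof in \cite{topnmf} compares these
formulas. It shows that the score is their maximum, indexed by spanning trees,
and then constructs a tree that gives a useful lower bound for the
perturbation at hand.

We avoid the comparison by letting the perturbation break the ties. After
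sorting the perturbed weights, a single formula is exact at both the perturbed
and the original graph. Sorting also brings an edge of largest perturbation to
the boundary between present and absent edges. Its contribution can be read
off there, since the edges preceding it are just the other edges of the
original graph.

\paragraph{Organisation}
Section~\ref{sec:related-work} discusses the earlier proof and the ideas we
borrow. Section~\ref{sec:setup} recalls the score, and
Section~\ref{sec:ordering} states the ordering formula and the
characterisation. Appendix~\ref{sec:proofs} proves both from the definitions.

\section{Related Work}
\label{sec:related-work}

\paragraph{The spanning-tree proof}
Theorem~\ref{thm:main} is due to \cite{topnmf}, whose Appendices~A.1 and~A.3
contain the only earlier proof known to us. We keep two of its ideas: concavity
excludes fractional weights, and changing one edge excludes the unwanted binary
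graphs. Three of its ingredients are no longer needed. These are the
identification of the outputs of Kruskal's algorithm with the maximum-weight
spanning trees, the formula for the score as a maximum over all spanning trees,
and the construction of an optimal tree containing or avoiding a given edge.
In addition, its separate calculations for a missing edge, an isolated edge,
and the growth estimate become instances of one identity,
\eqref{eq:increment}.

\paragraph{Persistent homology of ordered filtrations}
Inserting a simplex creates or destroys exactly one homology class, which is
the basis of the incremental algorithm for Betti numbers
\cite{delfinado1995incremental}. For graphs, this gives the birth--death
decomposition of the edge weights \cite{songdechakraiwut2023topological}.
Proposition~\ref{prop:ordering} is this standard fact, which also underlies the
first half of \cite[Proposition~5.1]{topnmf}; we include its short proof.
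Fixing an ordering to obtain a smooth formula is common in persistence
optimisation \cite{carriere2021optimizing,leygonie2022framework}, and its
validity at ties is used for continuity in \cite[\S5.1]{topnmf}.

\paragraph{Orderings in discrete optimisation}
Sorting coordinates divides the cube into the simplices on which the Lov\'asz
extension of a set function is linear \cite{lovasz1983submodular}. For
differences of submodular functions, Narasimhan and Bilmes certify discrete
local minimality using orderings that place each element in turn at the
boundary of the current set \cite{narasimhan2005submodular}; see
\cite[Lemma~3.3]{iyer2012algorithms}. Our argument uses the same boundary
positions, here to locate the largest coordinate of a continuous perturbation.

\section{Graph Filtrations and Problem Setup}
\label{sec:setup}

We follow the notation of \cite{topnmf}. Let $U$ be a finite set with
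$|U|\geq3$, and let $E$ consist of all two-element subsets of $U$. A weighting
$v\in[0,1]^E$ gives the graphs
\[
G_\tau(v):=\bigl(U,\{e\in E:v(e)\geq\tau\}\bigr),
\]
which grow as $\tau$ decreases from one to zero. They are treated as
one-dimensional complexes, so the Betti numbers $\beta_0$ and $\beta_1$ count
components and independent cycles. Persistent homology records a class born at
threshold $b$ and dying at threshold $d$ as a pair $(b,d)$. The multiset
$\PH_0^{\mathrm{fin}}(v)$ contains the pairs of all components except the one
that never dies. The multiset $\PH_1^{\mathrm{tr}}(v)$ contains the pairs of
the cycles, with the death value set to zero. For $\alpha>0$, the
\emph{clique-promoting score} is
\begin{equation}
\CP_\alpha(v):=
-\sum_{(b,d)\in\PH_0^{\mathrm{fin}}(v)}(b-d)^2
-\alpha\sum_{(b,d)\in\PH_1^{\mathrm{tr}}(v)}(b-d)^2.
\label{eq:score}
\end{equation}
Pairs with $b=d$ contribute nothing, so they may be kept or discarded. The
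score is minimised over the \emph{admissible} weightings
\[
\mathcal A:=\{v\in[0,1]^E:\|v\|_\infty=1\},
\]
and local minimality refers to the $\ell_\infty$ distance on $\mathcal A$.

\section{The Score by Edge Ordering}
\label{sec:ordering}

We first write the score as a sum over edges and then describe its local
minimisers. The proofs are collected in Appendix~\ref{sec:proofs}.

\subsection{Edge-ordering representation}

An ordering $\sigma=(e_1,\ldots,e_m)$ of $E$ \emph{sorts} $v$ if
$v(e_1)\geq\cdots\geq v(e_m)$. Call an edge \emph{closing} if its endpoints are
joined by a path of earlier edges, and \emph{merging} otherwise. These types
depend on $\sigma$ alone. Give each edge a coefficient and a lifetime,
\[
\bigl(a_e,\ell_e(v)\bigr):=
\begin{cases}
\bigl(1,\;1-v(e)\bigr),&e\text{ merging},\\
\bigl(\alpha,\;v(e)\bigr),&e\text{ closing}.
\end{cases}
\]

\begin{proposition}
\label{prop:ordering}
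If $\sigma$ sorts $v\in[0,1]^E$, then
\begin{equation}
\CP_\alpha(v)=-\sum_{e\in E}a_e\,\ell_e(v)^2.
\label{eq:ordering}
\end{equation}
\end{proposition}

\begin{example}
\label{ex:triangle}
For $|U|=3$, the sorted admissible weights are $(1,x,y)$ with
$1\geq x\geq y\geq0$. The first two edges are merging and the third is closing,
so the score is $-(1-x)^2-\alpha y^2$. The corners $(x,y)=(0,0)$, $(1,0)$, and
$(1,1)$ represent a single edge, a path, and a triangle. The path maximises the
score, while the other two are strict local minimisers.
\end{example}

\subsection{Characterisation of local minimisers}

In a \emph{cluster graph}, every connected component is complete. The weighting
$\mathbf 1_{E_1}$ equals one on $E_1\subseteq E$ and zero elsewhere.

\begin{theorem}[de Jong van Lier, Kaji, and Kim]
\label{thm:main}
For $\alpha>0$ and $v\in\mathcal A$, the following are equivalent:
\begin{enumerate}
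\item $v$ is a local minimiser of $\CP_\alpha$ on $\mathcal A$;
\item $v$ is a strict local minimiser of $\CP_\alpha$ on $\mathcal A$;
\item $v=\mathbf 1_{E_1}$ for a cluster graph $(U,E_1)$ that either has no
two-vertex component or has exactly one edge.
\end{enumerate}
If these hold, then for all $v+w\in\mathcal A$ with $0<\|w\|_\infty<1/2$,
\begin{equation}
\CP_\alpha(v+w)-\CP_\alpha(v)
\geq2\min\{1,\alpha\}\|w\|_\infty-|E|\max\{1,\alpha\}\|w\|_\infty^2.
\label{eq:growth}
\end{equation}
\end{theorem}

\begin{corollary}
\label{cor:constant}
In \eqref{eq:growth}, the constant $|E|\max\{1,\alpha\}$ can be lowered to
$|U|-2+\alpha(|E|-|U|+1)$.
\end{corollary}

\section{Conclusion}
\label{sec:conclusion}

Sorting the perturbed weights reduces local minimality at a binary graph to a
test on individual edges: absent edges must join different components, and
present edges that are free to move must lie on cycles. The cluster graphs and
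the growth estimate both come from this test. The simplification concerns the
characterisation only. The maximum formula of \cite{topnmf} describes the score
on the whole cube and remains useful for its regularity analysis.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Edge-ordering representation}

\begin{proof}[Proof of Proposition~\ref{prop:ordering}]
The edges of each $G_\tau(v)$ form an initial segment of $\sigma$, so we may
insert them one at a time in that order. A merging edge lowers $\beta_0$ by
one, a closing edge raises $\beta_1$ by one, and neither changes the other
Betti number. All components are born at one, and no cycle dies because there
are no two-dimensional cells. Hence each merging edge $e$ accounts for one pair
$(1,v(e))$, each closing edge accounts for one truncated pair $(v(e),0)$, and
there are no other pairs in \eqref{eq:score}.
\end{proof}

\subsection{Local minimisers}

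\begin{proof}[Proof of Theorem~\ref{thm:main}]
Any $v\in\mathcal A$ lies in a simplex
$\{u:1=u(e_1)\geq\cdots\geq u(e_m)\geq0\}\subseteq\mathcal A$, on which
$\CP_\alpha$ is strictly concave by \eqref{eq:ordering}. A strictly concave
function has no local minimum in the interior of a segment, so a local
minimiser is a vertex of this simplex. We may therefore assume that
$v=\mathbf 1_{E_1}$, with $k:=|E_1|\geq1$.

Call an edge in $E_1$ \emph{firm} if it lies on a cycle of $(U,E_1)$, and an
edge outside $E_1$ \emph{firm} if it joins two different components of
$(U,E_1)$. The edges outside $E_1$ are all firm exactly when the components are
complete, and an edge of a complete component is firm exactly when that
component has at least three vertices. Thus condition~3 says that
\begin{equation}
\text{every edge $e\in E$ with $E_1\neq\{e\}$ is firm.}
\label{eq:test}
\end{equation}

Let $v+w\in\mathcal A$ with $t:=\|w\|_\infty\in(0,1/2)$, and let $\sigma$ sort
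$v+w$. The perturbed weights exceed $1/2$ exactly on $E_1$, so
$E_1=\{e_1,\ldots,e_k\}$ and $\sigma$ sorts $v$ as well. Each lifetime
$\ell_e(v)$ is zero or one, and the perturbation changes it to $|w(e)|$ or
$1-|w(e)|$, respectively. By \eqref{eq:ordering},
\begin{equation}
\CP_\alpha(v+w)-\CP_\alpha(v)
=2\sum_{e\in E}a_e\,\ell_e(v)\,|w(e)|-\sum_{e\in E}a_e\,w(e)^2.
\label{eq:increment}
\end{equation}
Along $\sigma$, the values $|w(e_i)|$ are non-decreasing for $i\leq k$ and
non-increasing for $i>k$. Hence $|w(f)|=t$ for an edge $f$ equal to $e_k$ or,
if it exists, $e_{k+1}$. In either case the edges preceding $f$ are exactly
those of $E_1\setminus\{f\}$. Now $\ell_f(v)=1$ means that $f$ is closing if
$f\in E_1$, and merging if $f\notin E_1$. Therefore
\begin{equation}
\ell_f(v)=1\quad\Longleftrightarrow\quad f\text{ is firm}.
\label{eq:boundary}
\end{equation}

Suppose that \eqref{eq:test} fails at $e$, and move only the weight of $e$, by
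any $t\in(0,1/2)$, into $(0,1)$. This is admissible because another edge has
weight one. Then $f=e$, and \eqref{eq:increment} equals $-a_et^2<0$ by
\eqref{eq:boundary}. Thus condition~1 implies condition~3.

Suppose that \eqref{eq:test} holds, and take any $w$ as above. Admissibility
forces $w(e_1)=0$, so $f\neq e_1$ and $E_1\neq\{f\}$. Hence $f$ is firm, and
keeping only its term in the first sum of \eqref{eq:increment} gives
\begin{equation}
\CP_\alpha(v+w)-\CP_\alpha(v)\geq2a_ft-t^2\sum_{e\neq e_1}a_e.
\label{eq:final}
\end{equation}
Since every $a_e$ is $1$ or $\alpha$, this yields \eqref{eq:growth}. That bound
is positive for small $t$, so condition~3 implies condition~2, and hence
condition~1.
\end{proof}

\subsection{The quadratic constant}

\begin{proof}[Proof of Corollary~\ref{cor:constant}]
As $\beta_0$ falls from $|U|$ to one, there are $|U|-1$ merging edges, and
$e_1$ is among them. The sum in \eqref{eq:final} is therefore
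$|U|-2+\alpha(|E|-|U|+1)$.
\end{proof}

\end{document}
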